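\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear, round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\mt}{\widetilde{m}}
\newcommand{\Tb}{\overline{\Theta}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of consistency for likelihood-based inference from thinned flow summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network monitors commonly sample packets and then store little more than the size and duration of each sampled flow.
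Rahman, Beranger, Roughan and Sisson constructed a likelihood for such NetFlow records, and their main theoretical result is the consistency of its maximiser.

We give a two-paragraph proof of this result, with almost sure convergence.
It covers thinned and complete traffic, and bounded and unbounded flow sizes, at once, and uses no equicontinuity, uniform law of large numbers or argmax theorem.
The original argument relies on an unstated integrability condition, of which we need only a weaker form.
Separately from the proof, we show that this condition holds for smooth packet models whenever the flow size has a finite logarithmic moment, and that it cannot be omitted.
\end{abstract}

\section{Introduction}

A busy network link carries far more packets than can be stored.
Operators therefore keep a random fraction of them (\emph{packet thinning}), and reduce what remains of each flow to a short record (a \emph{NetFlow}).
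The times between consecutive packets, which a traffic model describes, are lost in the process.

\citet{Rahman20} derived the likelihood of a renewal model for packet arrivals from these records.
Their main result, Proposition~4.1 of that article, states that the maximum likelihood estimator (\textsc{mle}) converges in probability to the true parameter, with or without thinning.
The proof introduces a limiting log-likelihood and gives lemmas on pointwise convergence, uniqueness of the maximum and stochastic equicontinuity.
It then calls on a uniform convergence theorem of \citet{Newey91} and on continuity of the argmax functional.
Thinned traffic is discussed afterwards, in two cases.

In this article we argue directly that every cluster point of the estimator is the true parameter.
The ordinary law of large numbers shows that a cluster point gives the true distribution of the flow duration.
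A Laplace transform shows that it then gives the true distribution of the times between packets.
The second step also fills a gap, since the original proof assumes that the packet model is identifiable, but uses identifiability of its convolutions and their mixtures.

We add two results on the hypotheses, neither of which is used in the proof.
The first verifies them from conditions on the packet density and the flow size alone.
The second shows that the integrability condition, which the original proof uses without stating, cannot be discarded.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:estimator} writes the two NetFlow likelihoods in a common form.
The results are stated in Section~\ref{sec:attributes} and followed by a Discussion.
Proofs are in the Appendix, where Appendix~\ref{proof:consistency} contains the whole consistency argument.

\section{Related work} \label{sec:related}

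\subsection{Consistency of likelihood estimators}
\citet{Cramer46} obtained a consistent root of the likelihood equation for smooth scalar models.
\citet{Wald49} treated the global maximiser by applying the law of large numbers to the supremum of the log-likelihood over each set of a finite cover.
Modern accounts are given by \citet[Theorem~5.14]{vanderVaart98} and \citet{Chafai06}.
The local supremum in our proof is Wald's idea.
We apply it at a cluster point, in the spirit of the epi-convergence approach of \citet{Hess96}, so that no cover has to be constructed.
These general theorems take identifiability of the observed distribution as a hypothesis, and we do not invoke any of them.

\subsection{Thinned renewal processes}
Recovering the distribution of a summand from that of a random sum is known as decompounding \citep{Buchmann03}.
\citet{Antunes11} developed nonparametric estimators of this type for thinned finite renewal processes.
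The Laplace transform identity \eqref{eq:laplace} below is their Proposition~3.1.
They compute its coefficients, whereas we only use the fact that these are probabilities.

\section{The estimator} \label{sec:estimator}

\subsection{A common form for the NetFlow likelihoods}
A flow consists of $M+1$ packets, where the distribution of $M$ does not involve $\theta$ and $\Pr(M\geq1)>0$.
The inter-renewals are independent of each other and of $M$, with density $g(\cdot;\theta)$ on $(0,\infty)$, where $\theta\in\Theta\subseteq\R^{d}$.
Each packet is independently retained with probability $q\in(0,1]$, and $\Mt$ denotes the number retained.
As in the result of \citet{Rahman20}, inference is at the packet level, so that start times of flows are not used.
Flows with $\Mt\leq1$ then contribute a factor which is free of $\theta$.
We discard them, and condition on $\Mt\geq2$ throughout.

\begin{definition}[Packet-level NetFlow]
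Let $K\geq1$ be the number of inter-renewals between the first and last retained packets, and let $D$ be their sum.
The NetFlow is $S=(D,\Mt)$.
\end{definition}

\noindent Which packets are retained is independent of the inter-renewals.
Hence $S$ has density
\begin{equation} \label{eq:likelihood}
    \Lik(s;\theta)=\sum_{k\geq1}w_{\mt,k}\,g^{*(k)}(x;\theta),
    \qquad w_{\mt,k}=\Pr(\Mt=\mt,\,K=k),
\end{equation}
at $s=(x,\mt)$, where $g^{*(k)}$ is the $k$-fold convolution of $g$.
Similarly, writing $\phi_{\theta}(t)=\int_{0}^{\infty}\mathrm{e}^{-tx}g(x;\theta)\,\mathrm{d}x$ and conditioning on $K$ gives
\begin{equation} \label{eq:laplace}
    \E_{\theta}\bigl[\mathrm{e}^{-tD}\bigr]=\sum_{k\geq1}\Pr(K=k)\,\phi_{\theta}(t)^{k},\qquad t>0.
\end{equation}

When $q=1$ we have $K=M=\Mt-1$, and \eqref{eq:likelihood} is the NetFlow likelihood of \citet{Rahman20}, up to a factor free of $\theta$.
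When $q<1$, counting the positions of the retained packets gives
\begin{displaymath}
    w_{\mt,k}\propto\sum_{m\geq k}p_{M}(m+1)\,(m+1-k)\binom{k-1}{\mt-2}q^{\mt}(1-q)^{m+1-\mt},
\end{displaymath}
where $p_{M}$ is the mass function of the original flow size, and \eqref{eq:likelihood} is their restricted sub-sampled likelihood.
This formula will not be needed again.

\subsection{The NetFlow estimators}
Let $S,S_{1},S_{2},\ldots$ be independent NetFlows generated under $\theta_{0}$, and let
\begin{displaymath}
    \ell_{n}(\theta)=\frac{1}{n}\sum_{i=1}^{n}\log\Lik(S_{i};\theta).
\end{displaymath}
The maximisers of $\ell_{n}$ are the NetFlow \textsc{mle}s, denoted by $\hat{\theta}_{S}$ when $q=1$ and by $\hat{\theta}_{\widetilde{S}}$ when $q<1$.
The original proof works on a compact neighbourhood of $\theta_{0}$.
Here we maximise over any compact set $\Tb\subseteq\Theta$ which contains $\theta_{0}$.

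\section{Attributes of the estimator} \label{sec:attributes}

Write $r_{\theta}(s)=\Lik(s;\theta)/\Lik(s;\theta_{0})$, and take expectations under $\theta_{0}$.
We use three conditions.
\begin{enumerate}
    \item[(A1)] Distinct points of $\Tb$ give distinct inter-renewal distributions.
    \item[(A2)] For almost every $s$, the function $\Lik(s;\cdot)$ is continuous on $\Tb$.
    \item[(A3)] $\E\bigl[\sup_{\theta\in\Tb}\log r_{\theta}(S)\bigr]<\infty$.
\end{enumerate}

\noindent The argument of \citet[Appendix~A.3]{Rahman20} requires all three.
It assumes (A1) explicitly.
It obtains (A2) from regularity conditions on every $g^{*(k)}$ \citep[p.~449]{Lehmann98} and, for unbounded flow sizes, uniform convergence of the series.
As for (A3), it takes each $\log\Lik(S;\theta)$ to be integrable, and its equicontinuity step needs the modulus
\begin{displaymath}
    W_{\delta}=\sup_{\theta,\vartheta\in\Tb,\;|\theta-\vartheta|<\delta}\bigl|\log\Lik(S;\theta)-\log\Lik(S;\vartheta)\bigr|
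\end{displaymath}
to have small, and so finite, expectation for some $\delta>0$.
This implies (A3), because $\sup_{\theta}\log r_{\theta}(S)\leq W_{\delta}+\max_{j}\log r_{\theta_{j}}(S)$ for any finite $\delta$-net $\{\theta_{j}\}$ of $\Tb$.

\subsection{Consistency of the NetFlow estimator}

\begin{proposition}[Consistency] \label{prop:consistency}
Assume (A1)--(A3), with any sampling rate $q\in(0,1]$ and any flow size distribution.
Then every sequence $\hat{\theta}_{n}\in\Tb$ with $\ell_{n}(\hat{\theta}_{n})\geq\ell_{n}(\theta_{0})$ converges to $\theta_{0}$ almost surely.
In particular, $\hat{\theta}_{S}$ and $\hat{\theta}_{\widetilde{S}}$ are strongly consistent.
\end{proposition}

\begin{proof}
See Appendix~\ref{proof:consistency}.
\end{proof}

\noindent The proposition also applies to a maximiser over a non-compact $\Theta$, once this is replaced by $\theta_{0}$ whenever it falls outside $\Tb$.
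Such a maximiser therefore converges in probability if it is tight in $\Theta$ and the conditions hold on compact sets.

\subsection{Conditions at the packet level}
Convolutions are seldom available in closed form, so it is useful to verify (A2) and (A3) from $g$ itself.
On a convex set, condition \eqref{eq:lipschitz} below follows from an integrable bound on $\nabla_{\theta}g$, which is one of the classical conditions of \citet{Cramer46}.

\begin{proposition} \label{prop:packet}
Suppose that $\E[\log(M+1)]<\infty$ and that, for some integrable function $h:(0,\infty)\to[0,\infty)$,
\begin{equation} \label{eq:lipschitz}
    |g(x;\theta)-g(x;\vartheta)|\leq|\theta-\vartheta|\,h(x),\qquad x>0,\quad\theta,\vartheta\in\Tb.
\end{equation}
Then (A2) and (A3) hold for every $q\in(0,1]$.
\end{proposition}

\begin{proof}
See Appendix~\ref{proof:packet}.
\end{proof}

\begin{example}[Gamma and Log-Normal packet models]
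Both models fitted by \citet{Rahman20} are identifiable, and satisfy \eqref{eq:lipschitz} on compact rectangles.
For the Gamma model, with shape in $[\alpha_{1},\alpha_{2}]$ and rate in $[\beta_{1},\beta_{2}]$, take
$h(x)=C(x^{\alpha_{1}-1}+x^{\alpha_{2}-1})(1+x+|\log x|)\,\mathrm{e}^{-\beta_{1}x}$.
For the Log-Normal model, take $h(x)=Cx^{-1}\exp(-c\log^{2}x)$ with $c>0$ small.
Every Zeta distribution has a finite logarithmic moment.
Both estimators are therefore strongly consistent under Zeta flow sizes, even when the mean flow size is infinite.
\end{example}

\subsection{The need for an integrability condition}
Regularity of each separate convolution gives no control as the flow size grows, and one very large flow can then outweigh the rest of the session.
The next result shows that smoothness and uniform convergence alone do not give consistency, however small the neighbourhood $\Tb$.

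\begin{proposition} \label{prop:counterexample}
Let $g(x;a,\sigma)=(a/\sigma)(1+x/\sigma)^{-a-1}$ on $\Theta=(1,2)\times(1/2,2)$, with $\theta_{0}=(3/2,1)$.
\begin{enumerate}
    \item[(i)] Every $g^{*(k)}$ is identifiable, positive and smooth in $\theta$.
    It can be differentiated three times under the integral, has finite non-singular Fisher information, and the third derivatives of its logarithm have an integrable bound.
    The series \eqref{eq:likelihood} converges uniformly in $(x,\theta)$.
    \item[(ii)] For $q=1$ there is a flow size distribution under which $\hat{\theta}_{S}$ does not converge in probability to $\theta_{0}$, whichever compact neighbourhood $\Tb$ of $\theta_{0}$ is used.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{proof:counterexample}.
\end{proof}

\section{Discussion}
The only property of a NetFlow which the consistency proof uses is that its duration is a sum of inter-renewals, selected independently of their values.
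Proposition~\ref{prop:consistency} therefore holds, with the same proof, for any known sampling design which acts on each flow independently and ignores the arrival times.

We have treated the flow size distribution as known, as in the original result.
Under thinning it is usually estimated, and the effect of doing so is not covered here.
Nor have we addressed asymptotic Normality or the efficiency bounds of \citet{Rahman20}.

\appendix
\section{Proofs}

\subsection{Proof to Proposition~\ref{prop:consistency}} \label{proof:consistency}
\begin{proof}
For each $U$ in a countable base of non-empty open subsets of $\Tb$, let $Z_{U}=\sup_{\vartheta\in U}\log r_{\vartheta}$.
This is measurable by (A2), and has mean in $[-\infty,\infty)$ by (A3).
By the strong law of large numbers, almost surely $n^{-1}\sum_{i=1}^{n}Z_{U}(S_{i})\to\E[Z_{U}(S)]$ for every $U$.
Fix such an outcome, and let $\theta$ be a cluster point of $(\hat{\theta}_{n})$.
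As $\Tb$ is compact, it is enough to show that $\theta=\theta_{0}$.
If $U$ contains $\theta$, then for infinitely many $n$ it contains $\hat{\theta}_{n}$, and
\begin{displaymath}
    0\leq\ell_{n}(\hat{\theta}_{n})-\ell_{n}(\theta_{0})\leq\frac{1}{n}\sum_{i=1}^{n}Z_{U}(S_{i}).
\end{displaymath}
Hence $\E[Z_{U}(S)]\geq0$.
As $U$ shrinks to the fixed point $\theta$, we have $Z_{U}\downarrow\log r_{\theta}$ by (A2), and so $\E[\log r_{\theta}(S)]\geq0$ by (A3) and monotone convergence.

Since $\Lik(\cdot;\theta)$ is a probability density, $\E[r_{\theta}(S)]\leq1$.
The non-negative function $r_{\theta}-1-\log r_{\theta}$ thus has mean zero, which forces $r_{\theta}(S)=1$ almost surely.
So $S$ has the same distribution under $\theta$ as under $\theta_{0}$, and \eqref{eq:laplace} gives
\begin{displaymath}
    \sum_{k\geq1}\Pr(K=k)\,\phi_{\theta}(t)^{k}=\sum_{k\geq1}\Pr(K=k)\,\phi_{\theta_{0}}(t)^{k},\qquad t>0.
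\end{displaymath}
The map $z\mapsto\sum_{k\geq1}\Pr(K=k)z^{k}$ is strictly increasing on $[0,1]$, so $\phi_{\theta}=\phi_{\theta_{0}}$.
A Laplace transform determines its distribution, and (A1) yields $\theta=\theta_{0}$.
\end{proof}

\subsection{Proof to Proposition~\ref{prop:packet}} \label{proof:packet}
\begin{proof}
We use the usual brackets for a Lipschitz family \citep[Example~19.7]{vanderVaart98}, with width matched to the order of the convolution.
Let $N_{k}\subseteq\Tb$ be a $(1/k)$-net with at most $Ck^{d}$ points.
By \eqref{eq:lipschitz}, for all $\theta\in\Tb$,
\begin{equation} \label{eq:bracket}
    \prod_{i=1}^{k}g(x_{i};\theta)\leq\sum_{\vartheta\in N_{k}}\prod_{i=1}^{k}\bigl(g(x_{i};\vartheta)+h(x_{i})/k\bigr).
\end{equation}
Thus $g^{*(k)}(\cdot;\theta)\leq H_{k}:=\sum_{\vartheta\in N_{k}}(g(\cdot;\vartheta)+h/k)^{*(k)}$, and $\int H_{k}\leq Ck^{d}(1+\|h\|_{1}/k)^{k}\leq C'k^{d}$.
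It follows that $\Lik(s;\theta)\leq H(s):=\sum_{k}w_{\mt,k}H_{k}(x)$, where
\begin{equation} \label{eq:envelope}
    \sum_{\mt\geq2}\mt^{-d}\int_{0}^{\infty}H(x,\mt)\,\mathrm{d}x\leq C'\,\E\bigl[(K/\Mt)^{d}\bigr].
\end{equation}
The right hand side is finite.
Indeed, before conditioning on $\Mt\geq2$, a flow with $M=m$ has $K\leq m$, and its Binomial count $\Mt$ is below $qm/2$ with probability at most $\mathrm{e}^{-qm/8}$, by Chernoff's bound.
For such a flow the mean of $(K/\Mt)^{d}1_{\{\Mt\geq2\}}$ is at most $(2/q)^{d}+m^{d}\mathrm{e}^{-qm/8}$, which is bounded in $m$.

In particular, $H(s)<\infty$ for almost every $s$.
For these $s$, dominated convergence in the sum and convolution integrals of \eqref{eq:likelihood}, with the bound \eqref{eq:bracket}, gives (A2).
Finally, let $R=\sup_{\theta\in\Tb}r_{\theta}(S)$.
Then $\E[R/\Mt^{d}]<\infty$ by \eqref{eq:envelope}, and (A3) follows from $\log R\leq R/\Mt^{d}+d\log(M+1)$.
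\end{proof}

\subsection{Proof to Proposition~\ref{prop:counterexample}} \label{proof:counterexample}
\begin{proof}
(i) Positivity is clear, and identifiability passes from $g$ to $g^{*(k)}$ by Laplace transforms.
Let $\lambda(x)=1+\log(1+x)$.
Uniformly on $\Theta$, the $\theta$-derivatives of $g$ of order $j$ are bounded by a multiple of $\lambda^{j}g$.
As $\lambda$ is increasing, those of $g^{*(k)}$ are bounded by a multiple of $\lambda^{j}g^{*(k)}$, and so those of $\log g^{*(k)}$ by a multiple of $\lambda^{j}$, for $j\geq1$.
Moreover $g\leq\bar{g}:=4(1+x/2)^{-2}$, and $\lambda^{j}\bar{g}^{*(k)}$ is integrable for all $j$ and $k$.
This gives the smoothness and domination claims.

If $v\cdot\nabla_{\theta}g^{*(k)}=0$, then $k\phi_{\theta}^{k-1}\,v\cdot\nabla_{\theta}\phi_{\theta}=0$, and so $v\cdot\nabla_{\theta}\log g=0$.
The score for $a$ is unbounded in $x$, while the score for $\sigma$ is bounded and not identically zero.
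Hence $v=0$, and the information is non-singular.
Lastly, $g^{*(k)}\leq4$ for every $k$ and the weights in \eqref{eq:likelihood} are summable, so the series converges uniformly.

\medskip
(ii) Let $D_{k}$ be a sum of $k$ inter-renewals under $\theta_{0}$.
We claim that each closed ball $B\subset\Theta$ centred at $\theta_{0}$ contains a concentric closed ball $B'$ such that
\begin{equation} \label{eq:gain}
    G_{k}(B):=\max_{\theta\in B}\log g^{*(k)}(D_{k};\theta)-\max_{\theta\in B'}\log g^{*(k)}(D_{k};\theta)\longrightarrow\infty
    \quad\text{in probability}.
\end{equation}
Choose $3/2<c<p<b<2$ so that $\theta_{1}=(b,2b-2)$ is interior to $B$, and choose $B'$ so that $a\leq c$ on it.
The mean inter-renewal $\sigma/(a-1)$ equals $2$ under both $\theta_{0}$ and $\theta_{1}$.

We first bound the maximum over $B$ from below.
The law of \citet{MZ37} states that a centred sum of $k$ independent, identically distributed variables with finite $p$-th moment, $1<p<2$, is $o(k^{1/p})$ almost surely.
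It applies under $\theta_{1}$, since $p<b$.
For large $k$ the density $g^{*(k)}(\cdot;\theta_{1})$ therefore gives mass above $1/2$ to the interval $2k\pm k^{1/p}$, and is at least $k^{-1/p}/4$ at some point $y_{k}$ of it.
Now $u_{k}=D_{k}/y_{k}\to1$ almost surely, and by scaling
\begin{displaymath}
    g^{*(k)}\bigl(D_{k};b,(2b-2)u_{k}\bigr)=u_{k}^{-1}g^{*(k)}(y_{k};\theta_{1}).
\end{displaymath}
Hence $\max_{B}g^{*(k)}(D_{k};\theta)\geq k^{-1/p}/8$ with probability tending to one.

We next bound the maximum over $B'$ from above.
The density $g(\cdot;a,1)$ is a mixture of Exponentials with rate $\Lambda_{a}\sim\text{Gamma}(a,1)$, which increases stochastically with $a$.
For $a\leq c$, its characteristic function therefore satisfies
\begin{displaymath}
    |\psi_{a}(t)|\leq\E\bigl[(1+t^{2}/\Lambda_{c}^{2})^{-1/2}\bigr]
    \leq\min\Bigl\{1-\tfrac{1}{4}\Pr(\Lambda_{c}\leq|t|),\;c/|t|\Bigr\}.
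\end{displaymath}
For $|t|\leq2c$ the first bound is at most $\exp(-\kappa|t|^{c})$, for some $\kappa>0$.
Using the second bound for $|t|>2c$, we obtain $\int|\psi_{a}|^{k}=O(k^{-1/c})$.
By Fourier inversion, $g^{*(k)}(x;\theta)=O(k^{-1/c})$ uniformly in $x$ and $\theta\in B'$.
Since $c<p$, this proves \eqref{eq:gain}.

Now let $B_{2},B_{3},\ldots$ be balls centred at $\theta_{0}$ among which each radius $1/3,1/4,\ldots$ occurs infinitely often.
Set $\Pr(M=k_{j})=2^{-j}$, where $1=k_{1}<k_{2}<\cdots$ are chosen inductively as follows.
Among $n=2^{j}$ flows, let $A_{j}$ be the event that one has $M=k_{j}$ and all others have $M<k_{j}$, so that
\begin{displaymath}
    \Pr(A_{j})=(1-2^{1-j})^{2^{j}-1}\longrightarrow\mathrm{e}^{-2}.
\end{displaymath}
Given $A_{j}$, the total log-likelihood of the smaller flows has a finite oscillation $V_{j}$ over $B_{j}$, whose distribution does not depend on $k_{j},k_{j+1},\ldots$.
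By \eqref{eq:gain} we can take $k_{j}$ so large that the largest flow has $G_{k_{j}}(B_{j})>V_{j}$ with conditional probability at least $1/2$.
On this event, some point of $B_{j}$ has greater likelihood than every point of $B_{j}'$.
Any compact neighbourhood $\Tb$ contains a ball $B$ which equals $B_{j}$ for infinitely many $j$, and hence
$\limsup_{n}\Pr(\hat{\theta}_{S}\notin B')\geq\mathrm{e}^{-2}/2$.
\end{proof}

\end{document}
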